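# Tight Generalization and Graph Distance Bounds for Rollouts of a Forced Inelastic Point Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchini, Halm, Matni and Posa support violation-based losses for contact learning with two one-step guarantees, on generalization error and on graph distance. Their running example is a point mass that strikes a ground of unknown height. We determine how far such guarantees extend to simulated trajectories (rollouts) of this model, driven for unit time by a known bounded force and started above every candidate ground. The answer depends on the number $R$ of down-then-up strokes in the force.

At every time step $\Delta t$, the worst-case generalization error of the rollout prediction loss on $n$ samples has exact order $\min\{1,\sqrt{R/n}\}$. Two models whose graphs are $\delta$ apart have worst-case height discrepancy of exact order $\delta^{1/2^R}$, provided $\Delta t\le\sqrt\delta/32$. Under fixed Gaussian sensor noise and for small enough $\Delta t$, every learner that uses independent one-step transitions needs $\exp(\Omega(2^R))$ samples in the worst case to reach a fixed rollout accuracy, which least squares on rollouts reaches with $O(R)$. For arbitrary bounded forces and worst-case data, however, this one-parameter least squares problem is NP-hard.

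**Keywords:** implicit learning, contact dynamics, generalization lower bounds, graph distance, multi-step prediction

## 1 Introduction

Violation-based losses fit contact models by scoring how badly each observed transition breaks the laws of contact (Pfrommer et al., 2020; Jin et al., 2022). Bianchini et al. (2022) give two reasons why they work. On a falling point mass, their generalization bound for the violation loss stays bounded as $\Delta t\to0$, while their bound for the prediction loss grows like $1/\Delta t$. The violation loss also controls the distance from the data to the graph of the model.

Two questions remain. As those authors note, both generalization bounds are upper bounds, so it is open whether prediction losses really pay for stiffness. Graph distance also concerns a single step, whereas learned contact models are evaluated on rollouts (Pfrommer et al., 2020; Parmar et al., 2021). We answer both questions, with matching upper and lower bounds, for their point mass with a known applied force.

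Earlier work on rollouts includes Rademacher upper bounds (Asadi et al., 2019) and Lipschitz constants that grow exponentially with the horizon (Ribeiro et al., 2020). For linear systems, Somalwar et al. (2025, 2026) find that single-step fitting is the more efficient choice under full observation, and that multi-step fitting can have smaller bias under partial observation. We know of no matching bounds for contact dynamics.

Our constructions draw on two known mechanisms. The first is reading out the bits of a parameter by repeated folding, as in lower bounds for deep and recurrent networks (Bartlett et al., 1998; Koiran and Sontag, 1998; Telgarsky, 2016). Those works design the network, whereas our recursion is fixed by mechanics. The second is the square-root singularity of a grazing impact (Nordmark, 1991). The forced inelastic ball is known to have complicated dynamics (Mehta and Luck, 1990), and in continuous time a smooth force with infinitely many reversals can make its motion non-unique (Ballard, 2000). Theorem 4 is a sharp quantitative counterpart for finitely many reversals.

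### 1.1 Contributions and Outline

All results concern the model of Section 2, in the worst case over forces with at most $R$ strokes.

Section 3 finds the exact order of the generalization error of the rollout loss. Under gravity alone it does not depend on $\Delta t$. Under arbitrary bounded forces, uniform convergence takes order $1/\Delta t$ samples, although the model has one parameter. The violation loss needs a constant number on the same data.

Section 4 finds the exact exponent with which graph distance controls rollout heights, and the precision required at each $R$ and $\Delta t$. It then separates learning from transitions and learning from rollouts, and proves the hardness result. Proofs are in the appendices.

## 2 Problem Formulation

A unit mass moves for $H$ steps of length $\Delta t=1/H$ above a ground of height $\theta$. The net force $a_k\in[-1,1]$ includes gravity. The inelastic scheme of Stewart and Trinkle (1996) reads

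$$v_{k+1}=\max\Big\{v_k+a_k\Delta t,\ \frac{\theta-z_k}{\Delta t}\Big\},\qquad z_{k+1}=z_k+v_{k+1}\Delta t. \tag{1}$$

A constant negative force gives the toy problem of Bianchini et al. (2022). An *input* is $u=(z_0,v_0,a_0,\dots,a_{H-1})$, and its *rollout* is the sequence $x_k^\theta(u)=(z_k^\theta,v_k^\theta)$. We compare two losses.

**Rollout approach (roll):** For observed states $y=(y_1,\dots,y_H)$,

$$l^\theta_{\rm roll}(u,y)=\frac1H\sum_{k=1}^H\|x_k^\theta(u)-y_k\|^2 .$$

**Violation implicit approach (vimp):** For one transition $(z,v,a,v')$, with $\phi=z+v'\Delta t-\theta$ and $\epsilon=1/4$,

$$l^\theta_{\rm vimp}=\min_\lambda\ (v'-v-a\Delta t-\lambda)^2+\frac1\epsilon\Big(\tfrac12\operatorname{neg}(\phi)^2+\tfrac12\operatorname{neg}(\lambda)^2+\operatorname{pos}(\phi)\operatorname{pos}(\lambda)\Big).$$

Here pos and neg are the positive and negative parts. On a trajectory, this loss is averaged over the transitions.

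### 2.1 Notation and Assumptions

We assume $\theta\in\Theta=[-1,0]$, $z_0\in[0,1]$ and $|v_0|\le1$. Then $|v_k|\le2$ and $\|x_k^\theta\|\le4$. The letters $c,C$ denote positive absolute constants, which we have not optimized.

A *stroke* is a run of consecutive steps on which the force is first nonpositive and then nonnegative. Either part may be empty. For $1\le R\le H$, let $\mathcal U_R$ be the set of inputs whose forces split into at most $R$ strokes. Gravity alone has $R=1$, and $\mathcal U_H$ contains every input.

### 2.2 Toy Problem in Grid Units

With $w_k=H^2(z_k-\theta)$ and $p_k=Hv_k$, the model becomes

$$p_{k+1}=\max\{p_k+a_k,\,-w_k\},\qquad w_{k+1}=w_k+p_{k+1}. \tag{2}$$

The parameter now enters only through $w_0$. The recursion is continuous, and it is preserved when states and forces are scaled by a common positive factor. Also $|p_{k+1}|\le|p_k|+|a_k|$.

The *free* trajectory follows $p_{k+1}=p_k+a_k$ and ignores the ground. Any step with $w_{k+1}>0$ is free, and $w_{k+1}=0$ implies $p_{k+1}\le0$.

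Counting time from the start of a stroke, the mass *lands* at the first $\tau\ge1$ with $w_\tau=0$. This is also the first $\tau\ge1$ with nonpositive free height. After landing, the mass rests while the force is nonpositive and rises freely afterwards. So for $j\ge\tau$ within the stroke,

$$p_\tau=-w_{\tau-1},\qquad p_{j+1}=\operatorname{pos}(p_\tau+a_\tau)+\sum_{i=\tau+1}^{j}\operatorname{pos}(a_i). \tag{3}$$

## 3 Generalization Bounds

Write $l^\theta(\mathcal D)$ and $l^\theta(\mathcal S)$ for population and empirical risk, and define

$$\Delta_n(R,H)=\sup_{\mathcal D}\ \mathbb E_{\mathcal S\sim\mathcal D^n}\ \sup_{\theta\in\Theta}\big[l_{\rm roll}^\theta(\mathcal D)-l_{\rm roll}^\theta(\mathcal S)\big].$$

The outer supremum is over distributions of $(u,y)$ with $u\in\mathcal U_R$ and $\|y_k\|\le4$.

**Theorem 1.** *For all $n\ge1$ and $1\le R\le H$,*

$$c\min\{1,\sqrt{R/n}\}\le\Delta_n(R,H)\le C\min\{1,\sqrt{R/n}\}.$$

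*The lower bound holds for noiseless data generated by some $\theta^*\in\Theta$. The upper bound also holds for the squared error of any one coordinate at any one time.*

The upper bound holds because a stroke folds the parameter interval at most once, however many steps it contains.

**Lemma 2.** *For each $u\in\mathcal U_R$ and each $k$, the interval $\Theta$ splits into at most $2^R$ intervals on which $z_k^\theta-\theta$ and $v_k^\theta$ are monotone in $\theta$.*

The lower bound holds because a constant fraction of these folds can be realized and read out at a fixed scale.

**Lemma 3.** *Let $640\le R\le H$ and $d=\lfloor R/640\rfloor$. There are inputs $u^1,\dots,u^d\in\mathcal U_R$ and parameters $\theta_b\in\Theta$, $b\in\{0,1\}^d$, with the following property. If $y^i$ is the rollout of $u^i$ under $\theta_{(0,\dots,0)}$, then $l_{\rm roll}^{\theta_b}(u^i,y^i)$ is at least $2^{-17}$ when $b_i=1$ and at most $d^{-2}$ when $b_i=0$.*

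### 3.1 Comparison with the Violation Loss

The minimizing $\lambda$ in $l_{\rm vimp}$ lies between $0$ and $v'-v-a\Delta t$. On bounded data this loss is therefore $C$-Lipschitz in $\theta$. By Theorem 1 of Bianchini et al. (2022), its generalization error is $O(n^{-1/2})$ for all $R$ and $H$.

For the unforced problem, our Theorem 1 gives the same rate for prediction losses, over one step or many. So the factor $1/\Delta t$ in the earlier prediction bound can be removed. This uses the assumption that initial states lie above every candidate ground. Without it, the range of the prediction loss can itself grow as $\Delta t\to0$.

For arbitrary bounded forces, the rollout rate is $\min\{1,(n\Delta t)^{-1/2}\}$. Here the advantage of the violation loss is real, and Theorem 1 gives its exact order.

## 4 Graph Distance

Let $G_\theta$ be the set of transitions $(z,v,a,v')$ that obey (1). Then $G_{\theta'}$ is the translate of $G_\theta$ by $\theta'-\theta$ along the $z$ axis. So every transition of one model lies within graph distance $|\theta-\theta'|$ of the other. A transition with a large contact impulse lies at distance $|\theta-\theta'|/\sqrt{1+\Delta t^2}$.

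Up to a factor $\sqrt2$, the parameter error is thus the Hausdorff distance between the graphs. This is the strongest form of a graph distance guarantee, since it holds at every data point.

### 4.1 Graph Distance as a Proxy for Rollout Error

For $0<\delta\le1$, let

$$\omega(\delta)=\sup\big\{|z_k^\theta(u)-z_k^{\theta'}(u)|:\ |\theta-\theta'|\le\delta,\ u\in\mathcal U_R,\ k\le H\big\}.$$

Let $\delta_*=\sup\{\delta:\omega(\delta)<2^{-10}\}$ be the precision that guarantees a fixed rollout accuracy. Define

$$\Phi(R,H)=2^m+j\log(eH/j),\qquad m=\min\{R,\lceil\log_2\log_2H\rceil\},\quad j=R-m,$$

where the second term is zero if $j=0$.

**Theorem 4.** *Let $1\le R\le H$.*

*(a) Always $\omega(\delta)\le5\,\delta^{1/2^R}$. If $H\ge32/\sqrt\delta$, then $\omega(\delta)\ge\frac1{512}\,\delta^{1/2^R}$.*

*(b) If $H\ge2^{10}$, then $c\,\Phi(R,H)\le\log(1/\delta_*)\le C\,\Phi(R,H)$.*

Graph distance therefore controls rollout heights uniformly in $\Delta t$, but each stroke costs a square root. For fixed $R$ and small $\Delta t$, we have $\Phi=2^R$, so the required precision is doubly exponential. For arbitrary bounded forces, $\Phi$ has order $1/\Delta t$.

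### 4.2 Learning from Transitions and from Rollouts

Draw $u$ from a distribution $\mathcal P$, draw $k$ uniformly from $\{1,\dots,H\}$, and draw $\xi,\xi'\sim\mathcal N(0,\sigma^2I)$, all independently. With true parameter $\theta^*$, consider two kinds of data.

- A *transition sample* is $(k,\ a_{k-1},\ x_{k-1}^{\theta^*}(u)+\xi,\ x_k^{\theta^*}(u)+\xi')$.
- A *rollout sample* is $(k,\ u,\ x_k^{\theta^*}(u)+\xi)$.

Independent transitions are the data used by all three approaches of Bianchini et al. (2022). They do not record the earlier forces. The *rollout risk* of a predictor $\hat x$ is $\mathbb E_{u,k}\|\hat x_k(u)-x_k^{\theta^*}(u)\|^2$.

**Theorem 5.** *Let $H\ge2^{10}$, $2\le R\le H$ and $\sigma>0$.*

*(a) For every $\mathcal P$ on $\mathcal U_R$ and every $\theta^*\in\Theta$, least squares over $\Theta$ on $n$ independent rollout samples has expected rollout risk at most $C(1+\sigma)\sqrt{R/n}$.*

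*(b) There are a distribution $\mathcal P$ on two inputs of $\mathcal U_R$ and two ground heights with the following property. Any learner that receives*

$$n\le\sigma^2e^{c\,\Phi(R-1,H)}/400$$

*independent transition samples has expected rollout risk at least $2^{-20}$ under one of the two heights. The learner may know $\mathcal P$ and both heights, and may output any predictor.*

No choice of $\epsilon$, and no other loss on independent transitions, avoids (b). At fixed noise, the separation is $O(R)$ against $\exp(\Omega(2^R))$ for small $\Delta t$. For arbitrary bounded forces, it is $O(1/\Delta t)$ against $\exp(\Omega(1/\Delta t))$.

### 4.3 Cost of Minimizing the Two Losses

On one transition, $l_{\rm vimp}^\theta$ is piecewise quadratic in $\theta$ with at most three pieces. Its empirical average can therefore be minimized exactly after sorting the breakpoints. Bianchini et al. (2022) close by asking why the violation loss is easier to optimize. For rollouts, the difference can be stated as a hardness result.

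**Theorem 6.** *Given inputs $u^1,\dots,u^n\in\mathcal U_H$ and labels $y^1,\dots,y^n\in\mathbb R^2$, all rational, it is NP-hard to approximate*

$$\min_{\theta\in[-2^{-9},\,0]}\ \frac1n\sum_{i=1}^n\|x_H^\theta(u^i)-y^i\|^2$$

*within additive error $10^{-7}$. The horizon $H$ is part of the instance.*

## 5 Conclusion

For the forced point mass, the number of strokes determines both the generalization error of the rollout loss and the exponent with which graph distance controls rollouts. The violation loss generalizes quickly and is easy to minimize, but its one-step guarantee can say very little about trajectories.

Our lower bounds use carefully tuned forces, so they do not describe typical inputs. Rates under random forces remain open, as does a matching upper bound for Theorem 5(b).

## Appendix A. Force Sequences for the Toy Problem

### A.1 Square Strokes

Let $W$ be the piecewise linear interpolant of $t(t+1)/2$ at the integers. It is convex, nonnegative and zero on $[-1,0]$. For all real $t$,

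$$W(t)=W(-1-t),\qquad W(t)-W(t-1)=t,\qquad W(t)\ge t(t+1)/2 .$$

For $s\ge0$, let $\Gamma(s)$ be the state $(w,p)=(W(s),s)$. Thus $\Gamma(0)$ is rest on the ground, $\Gamma(s)=(s,s)$ for $s\le1$, and a step of force $+1$ takes $\Gamma(s)$ to $\Gamma(s+1)$.

For integers $N,J\ge1$, let $S(N,J)$ be the stroke with $N$ steps of force $-1$ followed by $J$ steps of force $+1$. It takes $\Gamma(0)$ to $\Gamma(J)$.

**Lemma 7.** *Apply $S(N,J)$ to a state $(w,p)$, and put $\kappa=w-W(p)+N(2p-N)$.*

*(i) For $-1\le i\le J$, the free height at time $N+i$ is $W(p-N+i)+\kappa$.*

*(ii) If $\kappa\ge0$, the final state is $(W(p')+\kappa,\,p')$ with $p'=p-N+J$.*

*(iii) If the mass lands at $\tau<N$, the final state is $\Gamma(J)$. If $N\le\tau<N+J$, it is $\Gamma(s)$ with $N+J-\tau-1\le s\le N+J-\tau$.*

*Proof.* In free motion, $w-W(p)$ is unchanged by force $+1$ and increases by $2p-1$ under force $-1$. Summing gives (i) for $i\ge0$. The case $i=-1$ follows from $w_{N-1}=w_N-p_N$.

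If $\kappa\ge0$, the free heights are nonnegative from time $N$ on. They are also nonnegative before, by concavity. So the motion is free, which gives (ii). Part (iii) follows from (3). ∎

### A.2 Hops

We call $S(2M,M)$ a *hop of size $M$*.

**Lemma 8.** *For $0\le\gamma\le M$, the hop takes $\Gamma(M-\gamma)$ to $\Gamma(\psi_M(\gamma))$, where $\psi_M:[0,M]\to[0,M]$ is continuous, maps integers to integers, and has $\psi_M(0)=0$. For each integer $r\in[0,M]$,*

$$W(r+\gamma)\le4M\gamma\ \Rightarrow\ \psi_M(\gamma)\ge r,\qquad W(r+\gamma)>4M\gamma\ \Rightarrow\ \psi_M(\gamma)\le r .$$

*Proof.* Here $\kappa=-4M\gamma$, so the free height at time $3M-1-r$ is $W(r+\gamma)-4M\gamma$. For $r=0$ this is nonpositive, since convexity gives $W(\gamma)\le\gamma(M+1)/2$. Lemma 7(iii) now shows that the final state lies on $\Gamma$, and gives the first implication.

Up to time $3M-1$, the free velocity is first positive and then nonpositive. A positive free height at time $3M-1-r$ therefore forces positive free heights at all times $1,\dots,3M-1-r$. Then $\tau\ge3M-r$, which gives the second implication.

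Finally, Lemma 7(ii) gives $\psi_M(0)=0$, and (2) preserves integers. ∎

### A.3 Amplification

Two rollouts are *$V$-separated* if, for all $k\ge\lfloor H/2\rfloor$, their velocities $v_k$ differ by a constant of magnitude at least $V$. The rollout loss between them is then at least $V^2/2$. Their height difference changes by at least $V/2$ over these steps, so its magnitude is at least $V/4$ at some time.

**Lemma 9.** *Let $H\ge32$. Suppose two trajectories are at $\Gamma(0)$ and $\Gamma(\gamma)$ at a time at most $H/4$, with $\gamma\ge1$ an integer. For every integer $m\ge0$, their common force can be continued with at most $m$ further strokes so that they are $V$-separated, where*

$$V=\tfrac1{128}\,(64\gamma/H)^{1/2^m}.$$

*In particular, $V\ge2^{-8}$ if $m\ge\log_2\log_2H$.*

*Proof.* Let $M>\gamma$ be a power of two. Apply force $+1$ for $M-\gamma$ steps, and then a hop of size $M$. This adds one stroke and at most $4M$ steps. The two states become $\Gamma(\psi_M(\gamma))$ and $\Gamma(0)$.

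We claim $\psi_M(\gamma)\ge t:=\sqrt{M\gamma}$. Take $r=\lceil t\rceil$ in Lemma 8. If $t\ge2$, then $W(r+\gamma)\le(2t+1)(t+1)\le4t^2$. The only other case is $M=2$, $\gamma=1$, where $W(3)=6\le8$.

Now fix a power of two $M\in(H/64,H/32]$. For $i=1,\dots,m$, run this stage with size $M_i=2^{i-m}M$, skipping it if the current separation is already at least $M_i$. In both cases the integer separations obey $\gamma_i\ge\sqrt{M_i\gamma_{i-1}}$. Hence

$$\log_2\frac{\gamma_m}{M}\ \ge\ 2^{-m}\log_2\frac\gamma M-\sum_{i\ge0}i\,2^{-i-1}\ =\ 2^{-m}\log_2\frac\gamma M-1,$$

which gives $\gamma_m/H\ge V$. The stages take at most $8M\le H/4$ steps. Apply force $+1$ from then on. This adds no stroke and preserves the velocity difference. ∎

Smaller separations are handled by a *linear stage*. For an integer $L\ge1$ and $0<A\le1/L$, apply $L-1$ zero forces followed by $-A,-LA,LA$. This is one stroke of $L+2$ steps. It takes $(0,0)$ to $(LA,LA)$, while

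$$(A,A)\to(LA,A)\to(LA,0)\to(0,-LA)\to(0,0).$$

## Appendix B. Generalization Error Bound Derivations

### B.1 Proof of Lemma 2

Call a family of states indexed by an interval *ordered* if $w$ and $p$ are both nondecreasing or both nonincreasing in the index. The initial family, indexed by $\theta$, is ordered. A prefix of a stroke is a stroke. So it suffices to show that a stroke splits an ordered family into at most two ordered families.

Assume both coordinates are nondecreasing in the index $s$. The free trajectories are then nondecreasing in $s$, and so is the landing time. The indices that do not land form an upper interval, on which the final states are ordered.

Let $s<s'$ both land, at times $\tau\le\tau'$, and use primes for the trajectory of $s'$.

- If $\tau=\tau'$, then $p_\tau=-w_{\tau-1}\ge p'_\tau$. By (3), $p_j\ge p_j'$ for all $j\ge\tau'$.
- If $\tau<\tau'$, then $p_{\tau'}\ge0\ge p'_{\tau'}$. By (3), $p_{j+1}\ge\sum_{i=\tau'}^j\operatorname{pos}(a_i)\ge p'_{j+1}$ for all $j\ge\tau'$.

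In both cases $w_{\tau'}\ge0=w'_{\tau'}$, so the heights compare in the same way. Both final coordinates are thus nonincreasing on the landing interval. ∎

### B.2 Proof of Lemma 3

Let $q=\lfloor H/(320d)\rfloor\ge2$, and put $I_0=[4q,8q]$ and $I_1=[9q,10q]$. All inputs have $z_0=v_0=0$. They are assembled from three blocks.

**Start.** Apply $S(10q,10q)$ to $(w_0,0)$ with $0\le w_0\le100q^2$. Since $\kappa=w_0-100q^2\le0$, the mass lands by time $20q-1$ and ends on $\Gamma$. The two extreme values of $w_0$ give $\Gamma(10q)$ and $\Gamma(0)$. By continuity, every $\Gamma(s)$ with $0\le s\le10q$ is reached.

**Fold.** Apply $S(16q,12q)$ twice. We claim that the images of $\Gamma(I_0)$ and $\Gamma(I_1)$ each contain $\Gamma([4q,10q])$.

On $I_0$, one stroke acts by $s\mapsto4q+\psi_{8q}(8q-s)$. We have $\psi_{8q}(0)=0$, and $\psi_{8q}(4q)=8q$ because $W(12q)\le128q^2$. So one stroke maps $I_0$ onto $[4q,12q]\supset I_0$, and two strokes cover this interval as well.

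On $I_1$, write $s=8q+t$ with $q\le t\le2q$. The first stroke has $\kappa=32qt>0$ and ends with velocity $4q+t$. The second has

$$\kappa=32qt+16q\big(2(4q+t)-16q\big)=-64q(2q-t)\le0 .$$

Its free height at time $16q+i$ is $W(t-12q+i)+\kappa$. This is nonpositive for some $0\le i\le11q$, so the final state lies on $\Gamma$.

For $t=2q$ the final state is $\Gamma(2q)$, by Lemma 7(ii). For $t=q$, the free height at time $16q-1$ is $W(11q)-64q^2=5.5q-3.5q^2\le0$, so the final state is $\Gamma(12q)$. Continuity proves the claim.

**Readout.** Apply two hops of size $10q$.

- For $2q\le\gamma\le10q$, we have $W(10q+\gamma)\le40q\gamma$, by convexity and a check at both endpoints. So one hop sends every $s\in[0,8q]$ to $10q$.
- For $0\le\gamma\le q$, we have $W(8q+\gamma)>(8q+\gamma)^2/2>40q\gamma$. So one hop sends $I_1$ into $[0,8q]$. It also sends $10q$ to $0$.

Two hops therefore send all of $\Gamma(I_0)$ to $\Gamma(0)$, and all of $\Gamma(I_1)$ to $\Gamma(10q)$.

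**Assembly.** The input $u^i$ consists of the start, $i-1$ folds, the readout, and the continuation of Lemma 9 with $\gamma=10q$ and $m=d$. It has at most $3d+1\le R$ strokes. The readout ends by time $80qd\le H/4$. Since $64\gamma/H\ge1/d$, we get $V\ge2^{-8}$.

Given $b$, pick any $s_d\in I_{b_d}$. Working backwards, pick $s_i\in I_{b_i}$ that the fold sends to $s_{i+1}$. Then pick $w_0$ that the start sends to $s_1$, and put $\theta_b=-w_0/H^2$. Under $u^i$ and $\theta_b$, the readout ends at $\Gamma(10q\,b_i)$.

If $b_i=1$, this rollout is $2^{-8}$-separated from $y^i$, so the loss is at least $2^{-17}$.

Suppose $b_i=0$. Each block starts with $|p|\le10q$ and lasts at most $60q$ steps. Until the readout ends, both rollouts thus satisfy $|v_k|,|z_k|\le70q/H\le1/(4d)$. Afterwards they differ only by a vertical shift of at most $100q^2/H^2\le1/d$. So the loss is at most $d^{-2}$. ∎

### B.3 Proof of Theorem 1

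**Upper bound.** Consider the two classes $(k,u)\mapsto z_k^\theta(u)-\theta$ and $(k,u)\mapsto v_k^\theta(u)$. By Lemma 2, comparing the value at one point with a threshold splits $\Theta$ into at most $2^{R+1}$ intervals of constant outcome. Shattering $d$ points thus requires $2^d\le d\,2^{R+1}$. So both classes have pseudo-dimension at most $2R+2$.

We use a standard bound (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8). If a class is bounded by $B$ and has pseudo-dimension at most $d\ge1$, then for any points $t_i$ and independent Rademacher or standard Gaussian variables $\zeta_i$,

$$\mathbb E\sup_f\Big|\frac1n\sum_i\zeta_if(t_i)\Big|\le CB\sqrt{d/n}. \tag{4}$$

Adding $\theta$ back and subtracting a bounded label costs a further $C/\sqrt n$. Squaring is Lipschitz on bounded sets. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) therefore bound the expected generalization error of each squared coordinate error by $C\sqrt{R/n}$. Summing over the two coordinates and averaging over $k$ gives the bound for $l_{\rm roll}$. The loss is also at most $64$.

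**Lower bound.** Let $X$ be binomial with parameters $n$ and $1/d'$, where $2\le d'\le2n$. Its variance $Q$ is at least $1/4$, so its fourth central moment is at most $3Q^2+Q\le7Q^2$. Hölder's inequality gives $\mathbb E|X-\mathbb EX|\ge\sqrt{Q/7}$. Hence

$$\mathbb E\operatorname{pos}(1/d'-X/n)\ge c/\sqrt{nd'}. \tag{5}$$

Suppose $R\ge640\cdot2^9$, so that $d^{-2}\le2^{-18}$ in Lemma 3. Let $\mathcal D$ be uniform on the first $d'=\min\{d,2n\}$ pairs $(u^i,y^i)$, and let $n_i$ be their sample counts. Set $b_i=1$ exactly when $i\le d'$ and $n_i/n<1/d'$. The numbers $1/d'-n_i/n$ sum to zero, so

$$l_{\rm roll}^{\theta_b}(\mathcal D)-l_{\rm roll}^{\theta_b}(\mathcal S)\ge(2^{-17}-2^{-18})\sum_{i\le d'}\operatorname{pos}(1/d'-n_i/n).$$

By (5), the expectation is at least $c\sqrt{d'/n}$.

For smaller $R$, it suffices to prove a bound $c/\sqrt n$. Take $\theta^*=0$ and $z_0=v_0=0$, with force $a\equiv0$ or $a\equiv-1$, each with probability $1/2$. The model $\theta=-1$ has loss $0$ on the first input and at least $1/3$ on the second. Apply (5) with $d'=2$, noting that $\theta^*$ has generalization error zero. ∎

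## Appendix C. Proofs for Section 4

### C.1 Upper Bounds in Theorem 4

Let $w,\tilde w$ be the grid trajectories of two parameters within $\delta$ of each other. Put $D_k=w_k-\tilde w_k$. We trace a nonzero $D_k$ backwards in time. By symmetry, assume $D_k>0$.

If $w_i>0$ for all $1\le i\le k$, then $w$ is free, while $\tilde w$ lies on or above its own free trajectory. Hence $D_k\le H^2\delta$, and we stop.

Otherwise, let $\tau\in[1,k-1]$ be the last time with $w_\tau=0$, and call it the *take-off time* of $k$. Since $p_\tau\le0<p_{\tau+1}$, we have $a_\tau>0$.

For $\tau\le i<k$, we have $p_{i+1}=p_i+a_i$ and $\tilde p_{i+1}\ge\tilde p_i+a_i$. So $D$ is concave on $[\tau-1,k]$. Since $D_\tau\le0<D_k$, it follows that $D_{\tau-1}<D_\tau\le0$. Put $E=-D_{\tau-1}>0$. We claim

$$D_k\le(k-\tau)\min\{E,\,2\sqrt E\}. \tag{6}$$

Every increment of $D$ on $[\tau,k]$ is at most $D_\tau-D_{\tau-1}\le E$. This gives the first bound, which implies the second when $E\le4$.

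For $1\le i\le k-\tau$, we have $D_{\tau+i}\le w_{\tau+i}\le i(i+1)/2$. Concavity gives

$$D_k\le(k-\tau)\,\frac{D_{\tau+i}-D_\tau}{i}\le(k-\tau)\Big(\frac{i+1}2+\frac Ei\Big).$$

The outer inequality also holds for $i>k-\tau$, since $D_k\le(k-\tau)(k-\tau+1)/2$. Taking $i=\lceil\sqrt E\,\rceil$ proves (6) for $E\ge4$.

Now repeat the argument at time $\tau-1$, with the trajectories exchanged. Suppose it produces a take-off time $\tilde\tau$, so that $a_{\tilde\tau}>0$ and $\tilde p_{\tilde\tau+1}>0$. From $D_{\tau-1}<D_\tau$ we get $\tilde p_\tau<p_\tau\le0$. Some force strictly between $\tilde\tau$ and $\tau$ is therefore negative. So $\tilde\tau$ lies in an earlier stroke than $\tau$, and the process meets at most $R$ take-off times.

We obtain times $k=k_0>\dots>k_r\ge0$ with $r\le R$. The numbers $\eta_i=|D_{k_i}|/H^2$ satisfy

$$\eta_r\le\delta,\qquad \eta_{i-1}\le2\sqrt{\eta_i},\qquad \eta_{i-1}\le(k_{i-1}-k_i)\,\eta_i .$$

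The square-root bound gives $\eta_0\le4\delta^{1/2^R}$. The height difference is at most $\eta_0+\delta$, which proves the upper bound in (a).

For (b), let $K=(eH/j)^j$, with $K=1$ if $j=0$. A product of at most $j$ positive numbers with sum at most $H$ is at most $K$. Use the linear bound for $i>m$ and the square-root bound for $i\le m$. This gives $\omega(\delta)\le5(K\delta)^{1/2^m}$ whenever $K\delta\le1$. The right side is below $2^{-10}$ for $\delta=2^{-13\cdot2^m}/K$. Hence $\log(1/\delta_*)\le C\Phi$. ∎

### C.2 Lower Bounds in Theorem 4

A *seed* with integer length $N\ge1$ and amplitude $A\in(0,1]$ consists of $3N$ zero forces followed by $S(N,N)$ scaled by $A$. It is one stroke of $5N$ steps. Take $z_0=v_0=0$ and the two parameters

$$\theta=0,\qquad\theta'=-AN^2/H^2. \tag{7}$$

The initial grid states are $(0,0)$ and $(AN^2,0)$. By Lemma 7(ii), the seed takes them to $A\,\Gamma(N)$ and $\Gamma(0)$.

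**Part (a).** Take $A=1$ and $N=\lfloor H\sqrt\delta/20\rfloor\ge H\sqrt\delta/40$. Then $|\theta'|\le\delta$, $5N\le H/4$ and $64N/H\ge\sqrt\delta$. Lemma 9 with $R-1$ further strokes gives $V\ge\delta^{1/2^R}/128$. Thus $\omega(\delta)\ge V/4\ge\delta^{1/2^R}/512$.

**Part (b).** It suffices to prove the following lemma.

**Lemma 10.** *For $H\ge2^{10}$ and $1\le R\le H$, some input in $\mathcal U_R$ begins with a seed and makes the rollouts of the parameters (7) $2^{-8}$-separated, with $|\theta'|\le e^{-c\,\Phi(R,H)}$.*

*Proof.* Suppose $j=0$. Then $\Phi=2^R$, and $\delta=2^{-2^{R-1}}\ge1/H$. So $H\sqrt\delta\ge32$, and the construction for (a) applies with $\delta^{1/2^R}=2^{-1/2}$.

Suppose $j\ge1$. Put $j'=\min\{j,\lfloor H/32\rfloor\}$ and $L=\lfloor H/(8j')\rfloor\ge4$. Use a seed with $N=1$ and $A=L^{1-j'}$, followed by $j'-1$ linear stages with factor $L$. This takes $j'$ strokes and at most $j'(L+2)\le H/4$ steps. It ends with the pair of states $\Gamma(0),\Gamma(1)$. Lemma 9 with $m=\lceil\log_2\log_2H\rceil$ completes the input.

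Finally, $|\theta'|=L^{1-j'}/H^2\le L^{-j'}/H$. We have $2^m\le2\log_2H$, $j'\ge j/64$ and $eH/j\le16eL\le L^4$. Together these give $\log(1/|\theta'|)\ge\log H+j'\log L\ge c\,\Phi$. ∎

### C.3 Proof of Theorem 5

**Part (a).** Let $F_i(\theta)=x_{k_i}^\theta(u_i)-x_{k_i}^{\theta^*}(u_i)$. A least squares solution $\hat\theta$ satisfies

$$\frac1n\sum_i\|F_i(\hat\theta)\|^2\le\frac2n\sum_i\langle\xi_i,F_i(\hat\theta)\rangle .$$

By (4), the right side has expectation at most $C\sigma\sqrt{R/n}$. The pseudo-dimension bound in Appendix B.3 holds on pairs $(k,u)$. So in expectation, the rollout risk exceeds the left side by at most $C\sqrt{R/n}$.

**Part (b).** Take $u$ and $\theta,\theta'$ from Lemma 10 with $R-1$ strokes, and put $\delta=|\theta'|$. Form $u'$ by replacing the seed with $S(N,N)$ followed by a hop of size $N$, both scaled by $A$. This prefix also has $5N$ steps, and $u'\in\mathcal U_R$. Let $\mathcal P$ be uniform on $\{u,u'\}$.

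The scaled hop exchanges $A\,\Gamma(N)$ and $\Gamma(0)$. From time $5N$ on, the grid trajectory of $(\theta,u)$ therefore equals that of $(\theta',u')$. Likewise, that of $(\theta,u')$ equals that of $(\theta',u)$. Up to time $5N$, all four rollouts satisfy $|v_k|,|z_k|\le5AN/H\le5\sqrt\delta$.

Couple the transition samples under $\theta$ and $\theta'$ as follows. Use the same $k$. Use the same input if $k\le5N$, and opposite inputs otherwise. The observed forces then agree, and the four noiseless state coordinates differ by at most $10\sqrt\delta$ each.

By convexity, the Kullback–Leibler divergence per sample is at most $200\delta/\sigma^2$. For $n\le\sigma^2/(400\delta)$, Pinsker's inequality bounds the total variation distance between the two datasets by $1/2$.

On both inputs, the rollouts of $\theta$ and $\theta'$ are $2^{-8}$-separated. The two rollout risks of any fixed predictor therefore sum to at least $2^{-18}$. The two expected risks of any learner then sum to at least $2^{-19}$. ∎

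### C.4 Proof of Theorem 6

Consider 3-CNF formulas with three distinct variables per clause. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $1/9$ of the clauses (Håstad, 2001). Given such a formula on $\nu$ variables, let $N=25\nu$, $H=16N$ and $z_0=v_0=0$. The parameter range corresponds to $0\le w_0\le N^2/2$.

**Loading.** Apply force $-1$ for $N$ steps and then force $1/16$. The state becomes $\frac1{16}(s_1,s_1)$, where

$$s_1=\operatorname{pos}\big(1-16\operatorname{pos}(w_0-N(N-1)/2)\big).$$

Every $s_1\in[0,1]$ arises from some $\theta$ within $H^{-2}$ of $\bar\theta=-N(N-1)/(2H^2)$.

**Operations.** Measure states and forces in units of $1/16$. For $s\in[0,2]$, the following sequences map $(s,s)$ to a state of the same form.

- The forces $(-4,\beta)$, with $\beta\in[0,2]$, give $\rho_\beta(s)=\operatorname{pos}(\beta-s)$.
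- For $0\le\alpha\le\beta\le2$, the composition $\rho_\beta\circ\rho_{\beta-\alpha}\circ\rho_{\beta-\alpha}\circ\rho_\beta$ clamps $s$ to $[\alpha,\beta]$.
- The forces $(-\frac54,2,0,0,-16,6)$ give $T(s)=\operatorname{pos}(\min\{3s,\,5-5s\})$. Indeed, the height after four steps is $h=4\operatorname{pos}(2s-\frac54)-3s+6$. The next state is $(0,-h)$, and the last height is $\operatorname{pos}(6-h)$.

**Inputs.** After loading, each input runs $\nu+1$ rounds, each a clamp followed by $T$. The *reference input* clamps to $[0,2]$ in every round. The *input of a clause* differs only in the rounds of its three variables. There it clamps to $[0,\frac13]$ for a positive literal and to $[\frac45,2]$ for a negative literal. Call the value of $s$ after the last round the *result*.

All inputs end with a clamp to $[0,\frac12]$, a linear stage with $A=1/32$ and $L=32$ in grid units, and the continuation of Lemma 9 with $\gamma=1$ and $m=\lceil\log_2\log_2H\rceil$. That continuation starts at time $N+14\nu+57\le H/4$. The results $0$ and $\frac56$ thus lead to final velocities at least $2^{-8}$ apart. Let $Y_0$ and $Y_1$ be the corresponding final states, converted to physical units with ground height $\bar\theta$.

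For each clause, include two samples: the input of that clause with label $Y_0$, and the reference input with label $Y_1$. This instance is computable in polynomial time.

**Analysis.** Let $s_i=T^{i-1}(s_1)$. If $s_i\in(\frac13,\frac45)$ for some $i\le\nu$, then $s_{i+1}\ge1$ and the reference result is $0$. The average loss is then at least $2^{-17}$.

Otherwise, declare variable $i$ true if $s_i\ge\frac45$ and false if $s_i\le\frac13$. The clamp of a false literal changes nothing, so a violated clause has the same result as the reference input. In a satisfied clause, the round of the first true literal outputs $1$. Later rounds keep the value in $\{0,1\}$, and the last round makes it $0$.

Suppose the formula is satisfiable. Set $s_{\nu+1}=\frac56$, a fixed point of $T$. Pull it back by $s\mapsto s/3$ for false variables and $s\mapsto1-s/5$ for true ones, following a satisfying assignment. All results then match their labels, and the average loss is at most $H^{-4}<10^{-10}$.

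Suppose instead that every assignment violates at least $1/9$ of the clauses. The two samples of a violated clause have equal predictions, so their losses sum to at least $2^{-17}$. For every $\theta$, the average loss is then at least $2^{-18}/9>4\cdot10^{-7}$. An approximation within $10^{-7}$ distinguishes the two cases. ∎
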